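\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\PPM}{PPM}
\DeclareMathOperator{\NPD}{NPD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Ces\`aro Means of PPM and NPD Forecasts Converge\\
Exactly Along Towers of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the forecasts of a universal measure over sample lengths gives an
estimator of the conditional distribution given an infinite past. We ask along
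which sets $S$ of sample sizes this Ces\`aro mean estimator converges almost
surely for all stationary ergodic sources. We answer for the prediction by
partial matching (PPM) measure over a finite alphabet, and for the
non-parametric differential (NPD) density with dyadic quantization and sources
of finite differential entropy rate. In both cases convergence holds if and
only if $S$ meets a bounded number of dyadic scales in each interval
$[n,2^n]$. For every other $S$ and every non-maximal entropy rate, there is an
ergodic source of that entropy rate for which, almost surely, every probability
vector is a limit point of the PPM estimator along $S$. Such sources are generic
in the sense of Baire. Taking $S=\mathbb{N}$ refutes D\k{e}bowski's theorem
that every universal density induces a strongly consistent Ces\`aro mean
estimator. The positive half of the criterion restores that theorem for PPM and
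dyadic NPD along suitable sample sizes.
\end{abstract}

\section{Introduction}

Consider a stationary ergodic process observed further and further into its
past. Cover \cite{Cover} asked whether the conditional distribution of $X_0$
given $X_{-\infty:-1}$ can be estimated from $X_{-n:-1}$ with an error that
vanishes almost surely, whatever the law of the process. Earlier work on this
question is of three kinds.
\begin{itemize}
\item Ornstein \cite{Ornstein} gave a positive answer for binary processes.
  Algoet \cite{Algoet} and Morvai, Yakowitz, and Gy\"orfi \cite{MYG} extended
  it to continuous alphabets, with convergence in the weak topology. These
  estimators are built for the purpose and use samples of random length.
\item Universal codes yield estimators that are consistent in expected
  Kullback--Leibler divergence. See \cite{GPM} for memoryless sources,
  \cite[Section IV]{MYA} for stationary sources over a finite alphabet, and
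  \cite[Theorem 6]{Debowski} for general reference measures.
\item No estimator is strongly consistent for the forward problem, in which the
  predicted symbol moves with $n$ \cite{Bailey,Ryabko88}. For the backward
  problem studied here, a partitioning estimate can fail on a real-valued
  process when the partitions are chosen against that process
  \cite[Theorem 3]{GMY}.
\end{itemize}

D\k{e}bowski \cite[Theorem 7]{Debowski} stated a result that would join the
first two lines of work. For a measure $R$, put
\begin{align}
  \label{Cesaro}
  R^{(n)}:=R(\,\cdot\,|X_{-n:-1}),\qquad
  \bar R^{(n)}:=\frac{1}{n+1}\sum_{i=0}^nR^{(i)}.
\end{align}
The statement is that $\bar R^{(n)}$ converges almost surely to the true
conditional distribution whenever $R$ is universal in expectation. The proof
establishes convergence in mean. It then applies dominated convergence to a
pointwise limit whose existence has not been shown. The later note
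\cite{Corrections} concerns mainly attribution and does not revisit this step.

Convergence in mean implies almost sure convergence along a subsequence, which
may depend on the source. So we ask: \emph{which sets of sample sizes work for
all sources at once?} We study the two universal measures used in
\cite{Debowski}. The PPM measure is Ryabko's mixture over Markov orders
\cite{Ryabko84,Ryabko88}, cf.\ \cite{CW}. The NPD density is Ryabko's mixture
over quantization levels \cite{Ryabko09}, which was rediscovered, named after
\cite{FR}, and proved universal in general in \cite{Debowski}. Call a set $S$
tower-sparse if the number of dyadic scales that it meets in $[n,2^n]$ is bounded
in $n$. Our results are these.
\begin{itemize}
\item If $S$ is tower-sparse, then the Ces\`aro mean PPM estimator converges
  almost surely along $S$ for every stationary source
  (Theorem \ref{thConv}).
\item If $S$ is not tower-sparse, then for a generic source the estimator almost
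  surely approaches every probability vector along $S$, and so does the
  unaveraged forecast (Theorem \ref{thDiv}). The entropy rate can be prescribed
  arbitrarily below its maximum. In particular, \cite[Theorem 7]{Debowski} is
  false already for binary PPM.
\item The same criterion governs convergence in total variation for the NPD
  density with dyadic partitions (Theorem \ref{thNPD}).
\end{itemize}
The universality of NPD, which is the main theorem of \cite{Debowski}, is not
affected.

The first result is a short telescoping argument. The main contribution is the
second, which shows that nothing less sparse will do. The mechanism is simple.
Take a random text in which a small fraction consists of refrains, that is,
random passages written $m$ times in a row. To compress the refrains, PPM raises
its order until a typical context has only boundedly many occurrences. The
present context may then coincide by chance with a few places in old refrains.
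Each of these casts $m$ votes, and together they dictate the forecast. At each
scale this happens with probability bounded away from zero. Refrains of length
$\ell$ have this effect when $\log n\ll\ell\ll n$, so one value of $\ell$ serves
nearly all scales between $\ell$ and $2^\ell$.

Several tools are borrowed. Concatenated block processes are standard
\cite{Shields}. Baire category was used to obtain maximal oscillation of
posteriors by Freedman \cite{Freedman} and of ergodic averages by del Junco and
Rosenblatt \cite{JR}. That a Bayesian mixture can select an unexpectedly large
Markov order was shown by Csisz\'ar and Shields \cite{CS}. Towers also appear,
as random waiting times, in the estimator of \cite{MYG}, see
\cite[Section I]{MYA}. We know of no earlier example in which the backward PPM
forecast or its Ces\`aro mean diverges.

Section \ref{secPre} collects definitions and tools. Section \ref{secMain}
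proves the criterion for PPM, and Section \ref{secApp} applies the same
arguments to NPD. Section \ref{secEx} gives examples of sets $S$, and Section
\ref{secCon} lists open problems.

\section{Preliminaries}
\label{secPre}

\subsection{General setting}

Logarithms are natural unless a base is shown. We write
$x_{j:k}=(x_j,\dots,x_k)$. For a stationary measure $P$, let $P^{(n)}$ and
$P^{(\infty)}$ be the conditional distributions of $X_0$ given $X_{-n:-1}$ and
$X_{-\infty:-1}$. We identify distributions with their densities. Total variation
distance is denoted $\delta$ and Kullback--Leibler divergence is denoted $\KL$.
Pinsker's inequality reads $2\delta^2\le\KL$.

\begin{definition}
The scale of a positive integer $s$ is $\lfloor\log_2s\rfloor$. An infinite set
$S$ of positive integers is tower-sparse if
\[
  \sup_{n\ge1}\,\card\{\lfloor\log_2s\rfloor: s\in S,\ n\le s\le 2^n\}<\infty.
\]
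\end{definition}

Until Section \ref{secApp}, the alphabet $\X$ has $D\ge2$ symbols. Let $h(P)$ be
the entropy rate, and let $\mathbb{S}_c$ be the set of stationary measures with
$h(P)\ge c$, equipped with the weak topology. The entropy rate is affine and
upper semicontinuous \cite{Walters}, so $\mathbb{S}_c$ is compact and metrizable.
The ergodic measures form a $G_\delta$ set, being the extreme points of
$\mathbb{S}_0$.

We also use McDiarmid's inequality \cite{McDiarmid}. If $F$ is a function of $n$
independent variables and changing one of them changes $F$ by at most $b$, then
$P(|F-\E F|>u)\le2\exp(-2u^2/(nb^2))$.

\subsection{The PPM measure}

Let $N(w|x_{1:n})$ be the number of occurrences of a string $w$ in $x_{1:n}$. The
forecast of order $k$ is uniform for $n<k$. For $n\ge k$ it is
\begin{align}
  \label{Forecast}
  \PPM^D_k(x|x_{1:n})=
  \frac{N(wx|x_{1:n})+1}{\sum_{x'}N(wx'|x_{1:n})+D},
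  \qquad w=x_{n-k+1:n}.
\end{align}
We call $w$ the context. The total measure is
\[
  \PPM^D=\sum_{k\ge0}w_k\PPM^D_k,\qquad w_k=\frac{1}{(k+1)(k+2)},
\]
as in \cite[Definition 4]{Debowski}. Its forecast is the average of the forecasts
(\ref{Forecast}) with posterior weights
$w_k\PPM^D_k(x_{1:n})/\PPM^D(x_{1:n})$.

For $n\ge k$, writing $N_{wx}=N(wx|x_{1:n})$ and $N_w=\sum_xN_{wx}$, we have
\begin{align}
  \label{Closed}
  \PPM^D_k(x_{1:n})=D^{-k}\prod_{w\in\X^k}
  \frac{(D-1)!\,\prod_xN_{wx}!}{(N_w+D-1)!}.
\end{align}
For any transition kernel $q$, the factor of $w$ is at least
$(N_w+1)^{1-D}\prod_xq(x|w)^{N_{wx}}$, because a multinomial probability is at
most $1$. Hence, if at most $\Gamma$ distinct contexts occur, concavity of the
logarithm gives
\begin{align}
  \label{Regret}
  -\log\PPM^D_k(x_{1:n})\le k\log D-\sum_{t=k+1}^n\log q(x_t|x_{t-k:t-1})
  +D\Gamma\log\Big(1+\frac n\Gamma\Big).
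\end{align}

\subsection{Dictionary sources}

A dictionary is a set $W\subset\X^L$ of $V\ge2$ words. The source $P_W$ is
obtained by concatenating independent uniformly chosen words and applying a
uniform random shift modulo $L$. It is stationary and ergodic, with entropy rate
$(\log V)/L$ \cite{Shields}.

Position $i$ of a word $u\in W$ is \emph{open} if $u_{1:i-1}x$ is a prefix of a
word of $W$ for every $x\in\X$. The dictionary is \emph{$\eps$-open} if a uniform
position of a uniform word is open with probability at least $1-\eps$.

\begin{lemma}
\label{lemDict}
Let $0\le c<\log D$ and $\eps>0$. Every non-empty open subset $\mathcal{U}$ of
$\mathbb{S}_c$ contains a source $P_W$ such that $W$ is $\eps$-open and
$c<h(P_W)<\min(c+\eps,\log D)$.
\end{lemma}
\begin{proof}
Mixing with a little of the uniform memoryless source, we find $P\in\mathcal{U}$
with $h(P)>c$. Fix $c'$ with $c<c'<\min(c+\eps,h(P))$. Choose $K$ and $\eta$ so
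that $\mathcal{U}$ contains each measure in $\mathbb{S}_c$ whose $K$-block
probabilities are within $\eta$ of those of $P$. Fix $b>4K/\eta$ and an integer
$\rho\ge1/\eps$.

Let $L\to\infty$ through multiples of $b$. Let $W_0$ consist of the
concatenations of $L/b$ strings of length $b$ whose empirical distribution is
within total variation $\eta/4$ of the law of $X_{1:b}$ under $P$. That law has
entropy at least $bh(P)$, so $\card W_0\ge e^{Lh(P)-o(L)}$ by equipartition for
memoryless sources. Hamming balls of radius $2\rho$ have polynomial size. We can
therefore choose greedily $\lceil e^{c'L}\rceil$ centers in $W_0$ with pairwise
distances greater than $2\rho$. Let $W$ be the set of words at distance exactly
$\rho$ from a center. Then $h(P_W)\to c'$. The $K$-block probabilities of $P_W$
are within $\eta/4+K/b+O(1/L)$ of those of $P$, so $P_W\in\mathcal{U}$ for large
$L$.

A uniform word of $W$ is a center altered at a uniform set of $\rho$ positions.
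Position $i$ is open if both an altered and an unaltered position follow it,
since any change at $i$ can then be compensated later in the word. For uniform
$i$, this condition fails with probability tending to $1/(\rho+1)<\eps$.
\end{proof}

\section{Main results}
\label{secMain}

\subsection{Convergence along tower-sparse sets}

The following lemma is stated so that it also covers densities.

\begin{lemma}
\label{lemTele}
Let $g_j$ be random distributions with $\delta(g_j,P^{(\infty)})\to0$ a.s., and
let $(e_j)$ be a bounded non-increasing sequence. Suppose that for every large
power of two $\nu$ there are integers $k=k(\nu)\le j=j(\nu)$ with
$\nu\le2^{2^k}$, $j\le2^{2^\nu}$, and
\begin{align}
  \label{Tele}
  \frac1\nu\sum_{i=0}^{\nu-1}\E\KL(g_j\|R^{(i)})\le e_k-e_j+O(\nu^{-1/3}).
\end{align}
Then $\delta(\bar R^{(n)},P^{(\infty)})\to0$ a.s.\ along every tower-sparse set
$S$.
\end{lemma}
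\begin{proof}
Let $\mathcal{N}$ be the set of large powers of two $\nu$ such that $S$ meets
$[\nu/2,\nu)$. Fix an integer $u$, and suppose that $\nu$ is the least element of
$\mathcal{N}$ with $u\in[k(\nu),j(\nu))$. Any other such element $\nu'$ satisfies
$\nu'\le2^{2^u}$, where $u<2^{2^\nu}$. So the corresponding points of $S$ are
covered by five intervals of the form $[n,2^n]$. Thus the intervals
$[k(\nu),j(\nu))$, $\nu\in\mathcal{N}$, have bounded overlap, and the right side
of (\ref{Tele}) is summable over $\mathcal{N}$.

It follows that $A_\nu:=\nu^{-1}\sum_{i<\nu}\KL(g_{j(\nu)}\|R^{(i)})\to0$ a.s.\
along $\mathcal{N}$. For $n\in[\nu/2,\nu)$, Pinsker's inequality and convexity
give $\delta(g_{j(\nu)},\bar R^{(n)})^2\le A_\nu$. Since $j(\nu)\to\infty$, the
claim follows.
\end{proof}

\begin{theorem}
\label{thConv}
Let $R=\PPM^D$ and let $S$ be tower-sparse. For every stationary $P$, we have
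$\delta(\bar R^{(n)},P^{(\infty)})\to0$ a.s.\ along $S$.
\end{theorem}
\begin{proof}
Take $g_j=P^{(j)}$, which converges by L\'evy's martingale theorem, and
$e_j=H(X_0|X_{-j:-1})$. Put $j(\nu)=\nu$ and
$k(\nu)=\lfloor\frac12\log_D\nu\rfloor$. By stationarity and the chain rule, the
left side of (\ref{Tele}) equals $\nu^{-1}\E[-\log R(X_{1:\nu})]-e_\nu$. Apply
(\ref{Regret}) with $\Gamma=D^k$ and with $q$ the true conditional probabilities
of order $k$. This gives
$\E[-\log R(X_{1:\nu})]\le\nu e_k+O(\sqrt\nu\log\nu)$, so Lemma \ref{lemTele}
applies.
\end{proof}

\subsection{Sources with refrains}

Fix a dictionary $W\subset\X^L$ with $V$ words and entropy rate
$h=(\log V)/L<\log D$. Let $a,m,\ell$ be positive integers and put
$\beta=1/(a+1)$.

\begin{definition}[source with refrains]
A \emph{piece} is a concatenation of $\ell$ independent uniform words of $W$. A
\emph{period} consists of $am$ independent pieces, called \emph{singles},
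followed by one more independent piece, the \emph{refrain}, written $m$ times.
Its length is $\tau=m\ell L/\beta$. The source $P'$ is obtained by concatenating
independent periods and applying a uniform random shift modulo $\tau$, called the
\emph{phase}.
\end{definition}

Refrains occupy a fraction $\beta$ of the text, and $h(P')\ge(1-\beta)h$. Any
$\ell$ consecutive words are independent and uniform. Hence $P'$ and $P_W$ agree
on blocks of length at most $(\ell-2)L$.

In the next two lemmas we condition on the phase, and all bounds are uniform in
it. A block $X_{s:t}$ is \emph{inner} if it lies within a single or within one
copy of a refrain. Inner blocks are \emph{twins} if they occupy the same place in
different copies of one refrain.

For the NPD density we will need an additional coordinate. Let
$Z_t=(X_t,\xi_t)$, where the $\xi_t$ are independent, uniform on $M$ values, and
independent of $X$. For PPM alone it suffices to take $M=1$.

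\begin{lemma}
\label{lemBlock}
Consider blocks of length $k\le\ell L/2$.
\begin{enumerate}
\item[(a)] Each possible value of an inner block of $X$ has probability between
  $V^{-2}e^{-hk}$ and $V^2e^{-hk}$.
\item[(b)] An inner block of $X$ coincides with a given other block, not its
  twin, with probability at most $V^2e^{-hk}$.
\item[(c)] Let $U$ count the occurrences of a fixed string in a family of inner
  blocks of $Z$. Suppose that their positions are congruent modulo $L$, that
  the family uses at most one copy of each refrain, and that $\E U>0$. Then
  \[
    P(U>0)\ge\frac{\E U}{5+\E U},\qquad \E\frac1{U+1}\le\frac{22}{\E U}.
  \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A block meets at most $k/L+2$ words and contains at least $k/L-2$ whole
words.

(b) Let $v$ be the piece containing the inner block. Let $I$ be the interval of
places in $v$ covered by the whole words of that block. Condition on all the
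other independent words. Let $d$ be the displacement between the two blocks,
reduced modulo $\ell L$ so that $|d|\le\ell L/2$. If the blocks coincide, then
each $v_i$ with $i\in I$ equals either a known symbol or $v_{i+d}$ with
$i+d\in I$. The second case cannot arise with $d=0$, since the blocks are
distinct and not twins. These equations determine $v_I$ recursively, and a given
value of $v_I$ has probability at most $V^{2-k/L}$.

(c) Occurrences in blocks that meet no common word are independent. If two blocks
at distance $jL$ meet a common word, then the later one contains $j-1$ whole
words not met by the earlier one. Given an occurrence in the earlier block, an
occurrence in the later one thus has probability at most $2^{1-j}$. Hence
$\var U\le5\E U$. The first bound follows from $P(U>0)\ge(\E U)^2/\E U^2$. The
second follows from Chebyshev's inequality $P(U\le\E U/2)\le20/\E U$.
\end{proof}

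\subsection{The order selected by the mixture}

We now locate the posterior order to within an additive constant. For a constant
$\Lambda\ge1$, put
\[
  k_-=k_-(n)=\Big\lfloor\frac{\log(n/\Lambda)}h\Big\rfloor,\qquad
  k_+=k_+(n)=\Big\lceil\frac{\log(\Lambda n)}h\Big\rceil.
\]
We will often use $e^h\le D$. Limits are taken in the regime
\begin{align}
  \label{Regime}
  n\to\infty,\qquad (\log n)^2=o(\ell),\qquad \ell=o(n).
\end{align}
Then $\tau=o(n)$, and only $o(n/\log n)$ blocks of a given length $k\le k_++1$ in
$X_{-n:-1}$ fail to be inner.

\begin{lemma}
\label{lemOrder}
Let $\eps\in(0,1)$ and $(1-2\beta)\log D\ge h$. There are $m$ and $\Lambda$,
depending only on $W,\eps,\beta$, with the following property. In regime
(\ref{Regime}), with probability tending to $1$, for all $i\in[\eps n,n]$,
\begin{align}
  -\log\PPM^D(X_{-i:-1})&\le(1-3\beta/5)hi,\label{Good}\\
  -\log\PPM^{DM}_k(Z_{-i:-1})&\ge(1-2\beta/5)hi+i\log M
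   &&(k\le k_-,\ M\le2n^3),\label{Low}\\
  -\log\PPM^D_k(X_{-i:-1})&\ge(1-2\beta/5)hi
   &&(k\ge k_+).\label{High}
\end{align}
\end{lemma}
\begin{proof}
\emph{Concentration.} For $k\le k_+$ and $M\le2n^3$, the variable
$-\log\PPM^{DM}_k(Z_{-i:-1})$ is a function of at most $2n$ independent words and
symbols $\xi_t$. Changing one of them affects at most $mL(k+1)$ blocks of length
$k+1$. By (\ref{Closed}), adding or removing one count changes the variable by at
most $\log(n+DM)$. So the differences are $O(\log^2n)$. The same is true of the
number $G_i$ of distinct blocks of length $k_+$ in $X_{-i:-2}$. By McDiarmid's
inequality and a union bound over $i,k,M$, all these variables are within
$n^{2/3}$ of their means with probability tending to $1$. It remains to bound the
means.

\emph{A good order.} Put $k_0=\lceil\log(n/\sqrt m)/h\rceil$. For
$w\in\X^{k_0}$, let $B(w)$ be the set of $x$ such that $wx$ occurs as an inner
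block of a refrain meeting $[-n,-1]$. Define $q(\cdot|w)=P_W(\cdot|w)$ if $B(w)$
is empty, and otherwise
\[
  q(\cdot|w)=\Big(1-\frac1m\Big)\,\mathrm{Uniform}(B(w))+\frac1m\,P_W(\cdot|w).
\]
Not counting copies, these refrains have total length at most $n/m$ for large
$n$. By Lemma \ref{lemBlock}(b), an inner context occurs at another, non-twin
place in them with probability at most $(n/m)V^2e^{-hk_0}\le V^2/\sqrt m$.

Write $w=X_{t-k_0:t-1}$. We bound the loss $-\log q(X_t|w)$ in three cases.
\begin{itemize}
\item If $X_{t-k_0:t}$ is inner in a single, then the expected loss is at most
  $\E[-\log P_W(X_t|w)]+(V^2/\sqrt m)\log m$. The average of the first term over
  $L$ consecutive positions is the conditional entropy of order $k_0$ of $P_W$,
  which is $h+o(1)$.
\item If it is inner in a refrain, then $X_t\in B(w)$, and $\card B(w)\ge2$ has
  probability at most $V^2/\sqrt m$. The expected loss is at most
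  $-\log(1-1/m)+(V^2/\sqrt m)\log D$.
\item At each of the remaining $o(n)$ positions, the expected loss is at most
  $L\log D+\log m$.
\end{itemize}
At most $LV^2e^{hk_0}\le LV^2Dn/\sqrt m$ contexts are possible. Inequality
(\ref{Regret}) holds pointwise for every kernel, so it gives
\[
  \E[-\log\PPM^D_{k_0}(X_{-i:-1})]\le(1-\beta)hi+C\frac{\log m}{\sqrt m}\,n+o(n),
\]
where $C$ depends only on $W$ and $D$. Fix $m\ge2$ with
$C\log m/\sqrt m\le\eps\beta h/5$. Since $-\log w_{k_0}=o(n)$, we obtain
(\ref{Good}).

\emph{Low orders.} Let $k\le k_-$ and $\theta=\eps\beta/10$. Let $q_t$ be the
forecast of $\PPM^{DM}_k$ given $Z_{-i:t-1}$. For every $t$ we have
$\E[-\log q_t(Z_t)]\ge\log M$, because $\xi_t$ is independent of the past. We
improve this bound when $t\ge-i+\theta n$ and the block $y=Z_{t-k:t}$ is inner.

Let $q'_t$ be the forecast obtained after deleting from the counts all blocks
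that meet the piece containing $t$ or one of its copies. It depends on that piece
only through its symbols before $t$. Therefore
\[
  \E[-\log q'_t(Z_t)]\ge\log M+H(X_t|\text{earlier symbols of its word}),
\]
and these conditional entropies sum to $hL$ over a word.

Let $U_0$ be the number of deleted occurrences of $y$. Let $U_1$ be the number of
its occurrences as inner blocks of singles within the first $\theta n/2$
positions of the window, at positions congruent modulo $L$ to that of $y$. These
occurrences are not deleted, so (\ref{Forecast}) gives
\[
  -\log q_t(Z_t)\ge-\log q'_t(Z_t)-\frac{U_0}{U_1+1}.
\]
For large $n$, the count $U_1$ is taken over at least $\theta n/(8L)$ blocks, and
these are independent of $(y,U_0)$. By Lemma \ref{lemBlock}(a) and (c),
\[
  \E\Big[\frac1{U_1+1}\,\Big|\,y,U_0\Big]\le
  \frac{176LV^2}{\theta n}\,e^{h(k+1)}M^{k+1}.
\]
At most $m\ell L$ blocks are deleted, and at most $m$ of them are twins of $y$.
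Two distinct blocks of $\xi$ coincide with probability $M^{-(k+1)}$. So Lemma
\ref{lemBlock}(b) gives
\[
  \E U_0\le M^{-(k+1)}\big(m+m\ell LV^2e^{-h(k+1)}\big).
\]
Since $e^{h(k+1)}\le Dn/\Lambda$, it follows that
\[
  \E\frac{U_0}{U_1+1}\le\frac{176LV^2Dm}{\theta\Lambda}+o(1).
\]
Fix $\Lambda\ge V^2/\beta$ so large that the fraction on the right is at most
$\beta h/10$. Summing over $t$, and using $\theta n\le\beta i/10$, we get
\[
  \E[-\log\PPM^{DM}_k(Z_{-i:-1})]\ge i\log M+(1-\beta/5)hi-o(n),
\]
uniformly in $k$ and $M$. This yields (\ref{Low}).

\emph{High orders.} After the first occurrence of a block of length $k_+$, every
forecast of order $k\ge k_+$ is uniform. So the left side of (\ref{High}) is at
least $G_i\log D$. By Lemma \ref{lemBlock}(b), an inner block of a single occurs
elsewhere in the window with probability at most
$nV^2e^{-hk_+}\le V^2/\Lambda\le\beta$. Hence $\E G_i\ge(1-2\beta)i-o(n)$, and
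(\ref{High}) follows from $(1-2\beta)\log D\ge h$.
\end{proof}

Taking $M=1$ in the lemma, we obtain, with probability tending to $1$ and for all
$i\in[\eps n,n]$,
\begin{align}
  \label{Posterior}
  \sum_{k\notin[k_-,k_+]}
  \frac{w_k\PPM^D_k(X_{-i:-1})}{\PPM^D(X_{-i:-1})}\le e^{-\beta hi/5}.
\end{align}

\subsection{Divergence along all other sets}

Let $R=\PPM^D$ and let $S$ be an infinite set that is not tower-sparse. For a
probability vector $p$ on $\X$, define the event
\[
  A(p,\eps):=\bigcup_{n\in S,\ n\ge1/\eps}
  \big\{\delta(R^{(i)},p)\le\eps\text{ for all }i\in[\eps n,n]\big\}.
\]

\begin{proposition}
\label{propKey}
Let $p$ be rational and $\eps\in(0,1)$. Let $W$ be $\eps/4$-open, and let
$\beta\le\eps/4$ satisfy $(1-2\beta)\log D\ge h$. Take $m$ from Lemma
\ref{lemOrder}. Then $P'(A(p,\eps))>1-\eps$ for infinitely many $\ell$.
\end{proposition}
\begin{proof}
Take $\Lambda$ from Lemma \ref{lemOrder} as well. Fix an integer
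$r\ge16V^2D\Lambda/\eps$ such that all $rp(x)$ are integers. An integer $J$ will
be fixed at the end of Step 2.

\emph{Step 1: sample sizes.} For arbitrarily large $Q$, the set $S$ meets at
least $Q$ scales in some interval $[n,2^n]$. Necessarily $n\to\infty$ with $Q$.
Split this interval at $2^{n^{1/4}}$. One of the two parts contains at least
$Q/2$ of the scales. For large $n$, any two points $s<s'$ of the same part
satisfy $\log_2s'\le s^{1/4}$. Letting $Q\to\infty$, we can therefore choose
$n_1<\dots<n_J$ in $S$ with
\[
  n_1\to\infty,\qquad n_j/n_{j-1}\to\infty,\qquad\log_2n_J\le n_1^{1/4}.
\]
Put $\ell=\lceil n_1^{3/4}\rceil$ and $n_0=0$. Then (\ref{Regime}) holds for each
$n=n_j$ with $j\ge1$.

With probability at least $1-\beta-\eps/4-o(1)$, the block $X_{-k_+(n_J):0}$ lies
in a single $v_0$ and position $0$ is open in its word. In Step 2 we condition on
a phase and a piece $v_0$ with these properties.

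\emph{Step 2: independent chances.} Let $\mathcal{G}_j$ be the family of periods
that meet $[-n_j,-1]$ but not $[-n_{j-1},0]$. These families are disjoint and do
not contain $v_0$. Fix $j$ and write
\[
  n=n_j,\qquad y=X_{-k_+:-1},\qquad z=X_{-k_-:-1}.
\]
Among the periods of $\mathcal{G}_j$ contained in $[-\eps n,-1]$, choose disjoint
collections $\mathcal{C}_x$, $x\in\X$, each with
$T=\lfloor\eps n/(2D\tau)\rfloor$ members. Mark a refrain in $\mathcal{C}_x$ if
it contains $yx$ as an inner block.

Since position $0$ is open, $yx$ is a possible value of each inner block whose
position is congruent modulo $L$ to that of $X_{-k_+:0}$. A piece has at least
$\ell/2$ such blocks. By Lemma \ref{lemBlock}(a) and (c), the probability $\pi_x$
that a refrain in $\mathcal{C}_x$ is marked satisfies, for large $n$,
\[
  \frac{\ell}{12V^2D^2\Lambda n}\le\pi_x\le\frac{\ell LV^2}{\Lambda n}.
\]
Thus $T\to\infty$ and $T\pi_x$ stays between two positive constants that do not
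depend on $J$.

Let $E_j$ be the following event. Each $\mathcal{C}_x$ has exactly $rp(x)$ marked
refrains, and all unmarked pieces of $\mathcal{G}_j$ together contain at most
$\eps rm/2$ inner occurrences of $z$, with copies counted.

The numbers of marked refrains are independent binomial variables. So the first
requirement eventually has probability at least $2\kappa$, where $\kappa>0$ does
not depend on $J$, the phase, or $v_0$. Now condition on which refrains are
marked. Since $\pi_x\le1/2$, this at most doubles the expected number of
occurrences of $z$ in each unmarked piece. The total length of $\mathcal{G}_j$ is
at most $2n$, so the expected number of occurrences in unmarked pieces is at most
$4nV^2e^{-hk_-}\le4V^2D\Lambda$. By Markov's inequality and the choice of $r$,
the second requirement has conditional probability at least $1/2$.

Given the phase and $v_0$, the events $E_1,\dots,E_J$ are therefore independent,
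each with probability at least $\kappa$. Fix $J$ with $(1-\kappa)^J\le\eps/4$.

\emph{Step 3: two negligible events.} Here we condition only on a phase as in
Step 1. The first event is that $z$ occurs in $X_{-n:-2}$ at a block that is not
an inner block of a piece of $\mathcal{G}_j$. There are $o(n)$ such blocks, and
$z$ has no twins. By Lemma \ref{lemBlock}(b), this event has probability
$o(n)V^2e^{-hk_-}=o(1)$.

The second event is that some piece of $\mathcal{G}_j$ contains $z$ twice. There
are at most $2n\ell L$ pairs of blocks to consider, and they are independent of
$z$. By Lemma \ref{lemBlock}(a) and (b), this event has probability at most
$2n\ell L(V^2e^{-hk_-})^2=O(\ell/n)=o(1)$.

\emph{Step 4: the forecast.} Suppose that $E_j$ holds and neither event of Step 3
does. Then $z$ occurs at most $(1+\eps/2)rm$ times in $X_{-n:-2}$. Let
$i\in[\eps n,n]$ and $k\in[k_-,k_+]$. The context $w=X_{-k:-1}$ is a suffix of
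$y$, and $z$ is a suffix of $w$. Hence
\[
  N(wx|X_{-i:-1})\ge rp(x)m,\qquad
  \sum_{x'}N(wx'|X_{-i:-1})\le(1+\eps/2)rm.
\]
Since $D\le\eps rm/2$, formula (\ref{Forecast}) gives
\[
  \PPM^D_k(x|X_{-i:-1})\ge\frac{p(x)}{1+\eps}\qquad\text{for all }x\in\X.
\]
Each of these forecasts is thus within total variation $\eps/(1+\eps)$ of $p$. By
(\ref{Posterior}), the other orders have vanishing posterior weight with
probability tending to $1$, simultaneously for $n_1,\dots,n_J$. So
$\delta(R^{(i)},p)\le\eps$ for all $i\in[\eps n,n]$, once $n_1$ is large.

The total probability of failure is at most
$\beta+\eps/4+(1-\kappa)^J+o(1)\le3\eps/4+o(1)$.
\end{proof}

We can now prove the converse of Theorem \ref{thConv}.

\begin{theorem}
\label{thDiv}
Let $R=\PPM^D$, let $S$ be infinite and not tower-sparse, and let
$0\le c<\log D$. Every $P$ in a dense $G_\delta$ subset of $\mathbb{S}_c$ has the
following properties. It is ergodic, $h(P)=c$, and $P$-almost surely every
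probability vector on $\X$ is a limit point of both $(R^{(n)})_{n\in S}$ and
$(\bar R^{(n)})_{n\in S}$.
\end{theorem}
\noindent
\emph{Remark:} The measure $\PPM^D$ is universal in expectation. With
$S=\mathbb{N}$, the theorem therefore contradicts \cite[Theorem 7]{Debowski}.
\begin{proof}
For rational $p$ and $\eps\in(0,1)$, put
\[
  \mathcal{O}(p,\eps)=\{P\in\mathbb{S}_c: P(A(p,\eps))>1-\eps\}.
\]
This set is open, because $A(p,\eps)$ is a union of cylinders. To see that it is
dense, let $\mathcal{U}\subset\mathbb{S}_c$ be open and non-empty. Lemma
\ref{lemDict} gives an $\eps/4$-open dictionary with $P_W\in\mathcal{U}$ and
$c<h<\log D$. Choose $\beta$ as in Proposition \ref{propKey} and so small that
$(1-\beta)h>c$. Then $P'\in\mathbb{S}_c$, and $P'\in\mathcal{U}$ for all large
$\ell$. By the proposition, $\mathcal{U}$ meets $\mathcal{O}(p,\eps)$.

By Lemma \ref{lemDict}, the $G_\delta$ set of ergodic measures and the open sets
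$\{P:h(P)<c+2^{-j}\}$ are also dense in $\mathbb{S}_c$. Intersect all of these
with the sets $\mathcal{O}(p,2^{-j})$, for rational $p$ and $j\ge1$. By Baire's
theorem, the result is a dense $G_\delta$ set.

Let $P$ belong to it. By the Borel--Cantelli lemma, almost surely, for each
rational $p$, the event $A(p,2^{-j})$ holds for all large $j$. On $A(p,\eps)$
there is $n\in S$ with $n\ge1/\eps$ such that $\delta(R^{(n)},p)\le\eps$ and
\[
  \delta(\bar R^{(n)},p)\le\eps+\frac{\eps n+1}{n+1}\le3\eps.
\]
So every rational $p$ is a limit point of both sequences. Sets of limit points
are closed, which completes the proof.
\end{proof}

\section{Applications}
\label{secApp}

We turn to continuous alphabets. Let $(\X,\mathcal{X},\mu)$ be a probability
space with nested partitions $\chi_l$, $l\ge0$, that generate $\mathcal{X}$. We
assume that $\chi_l$ has $2^l$ cells of measure $2^{-l}$, as in
\cite[Example 1]{Debowski}. This covers the unit interval with Lebesgue measure
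and the real line with a normal distribution cut at its dyadic quantiles. Let
$x^l$ be the cell of $\chi_l$ containing $x$. The NPD density is
\begin{align}
  \label{NPD}
  \NPD(x_{1:n})=\sum_{l,k\ge0}w_lw_k\,F_{l,k}(x_{1:n}),\qquad
  F_{l,k}(x_{1:n})=2^{ln}\PPM^{2^l}_k(x^l_{1:n}).
\end{align}
We have $F_{0,k}=1$. By (\ref{Forecast}), $F_{l,k}(x_{1:n})$ is a product of $n$
factors. The factor at time $t$ is at most $t$. It equals $1$ if the quantized
context is new or incomplete, and it is at most $1$ if the quantized symbol is
new.

Let $\mathbb{E}(\mu)$ be the class of stationary ergodic measures that have
finite-dimensional densities and a finite entropy rate $h_\mu$ with respect to
$\mu$. For these measures, $P^{(\infty)}$ has a density and
$\E\KL(P^{(\infty)}\|\mu)=-h_\mu<\infty$, see
\cite[proof of Theorem 1]{Barron}.

\begin{theorem}
\label{thNPD}
Let $R=\NPD$ and let $S$ be infinite. We have
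$\delta(\bar R^{(n)},P^{(\infty)})\to0$ a.s.\ along $S$ for every
$P\in\mathbb{E}(\mu)$ if and only if $S$ is tower-sparse. If $S$ is not
tower-sparse, then for some $P\in\mathbb{E}(\mu)$, almost surely, every density
constant on the two cells of $\chi_1$ is a limit point of
$(\bar R^{(n)})_{n\in S}$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Put
\[
  g_j(x)=2^jP(X_0^j=x^j|X^j_{-j:-1}),\qquad
  e_j=\E[-\log g_j(X_0)]=-\E\KL(g_j\|\mu).
\]
Under the product of the law of the past and $\mu$, the $g_j$ are conditional
expectations of the density of $P^{(\infty)}$ along a generating filtration.
Martingale convergence and Scheff\'e's lemma give
$\delta(g_j,P^{(\infty)})\to0$ a.s. By Jensen's inequality, $e_j$ is
non-increasing and $h_\mu\le e_j\le0$.

Let $j=\nu^{\nu+1}$, and let $k$ be the largest integer with
$2^{k(k+1)}\le\sqrt\nu$. These satisfy the growth conditions of Lemma
\ref{lemTele} for large $\nu$. Let $\tilde R$ be the sum (\ref{NPD}) restricted
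to $l\le j$. On strings of length at most $\nu$, we have $\tilde R\ge1/2$, while
the omitted part is at most $\nu^\nu/(j+2)\le1/\nu$. Hence
$R^{(i)}\ge\tilde R^{(i)}/(1+2/\nu)$ for $i<\nu$.

The density $\tilde R^{(i)}(x)$ is a function of $x^j$ and $X^j_{-j:-1}$.
Therefore
\[
  \E\KL(g_j\|R^{(i)})\le\E[-\log\tilde R^{(i)}(X_0)]-e_j+2/\nu.
\]
Sum over $i<\nu$ and use stationarity. Keeping only the term $F_{k,k}$ in
$\tilde R$ and applying (\ref{Regret}), we obtain
\[
  \sum_{i<\nu}\E[-\log\tilde R^{(i)}(X_0)]
  \le\E[-\log\tilde R(X_{1:\nu})]\le\nu e_k+O(\sqrt\nu\log\nu).
\]
This is (\ref{Tele}), so Lemma \ref{lemTele} applies.

\emph{Necessity.} Let $(B_t)$ be a stationary process with values in $\chi_1$.
Given $B$, draw the $X_t$ independently from $\mu$ conditioned on $B_t$. If $B$
is ergodic, then so is $X$, being a factor of the product of $B$ with a
memoryless source. Its law then belongs to $\mathbb{E}(\mu)$, with
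$h_\mu=h(B)-\log2$. For $l\ge1$, the symbol $X_t^l$ is a pair $(B_t,\xi_t)$ as in
Section \ref{secMain}, with $D=2$ and $M=2^{l-1}$.

Let $B$ be a source with refrains, in the setting of Lemma \ref{lemOrder}. We
claim that, with probability tending to $1$, for all $i\in[\eps n,n]$,
\begin{align}
  \label{Terms}
  F_{l,k}(X_{-i:-1})\le2^ie^{-(1-2\beta/5)hi}
  \quad\text{unless }l=1\text{ and }k\in[k_-,k_+].
\end{align}
Since $h<\log2$, the right side is at least $e^{2\beta hi/5}$. There are four
cases.
\begin{itemize}
\item For $l=0$ the bound is trivial. For $l=1$ it follows from (\ref{Low}) and
  (\ref{High}).
\item For $2\le M\le2n^3$ and $k\le k_-$, it is (\ref{Low}).
\item Suppose that $M>2n^3$. At the level where $n^3<M\le2n^3$, all $n$ quantized
  symbols are distinct with probability at least $1-1/n$. They are then distinct
  at all higher levels, and there $F_{l,k}\le1$.
\item Suppose that $l\ge2$ and $k>k_-$. Let $U$ be the number of blocks of length
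  $k_-$ in $X^2_{-n:-1}$ that repeat an earlier block of this string. All but at
  most $U$ factors of $F_{l,k}$ equal $1$, so $F_{l,k}\le n^U$. Counting the
  blocks that are not inner separately, Lemma \ref{lemBlock}(b) gives
  \[
    \E U\le o(n/\log n)+n\,2^{-k_-}\big(m+nV^2e^{-hk_-}\big)=o(n/\log n).
  \]
  By Markov's inequality, $n^U=e^{o(n)}$ with probability tending to $1$.
\end{itemize}
This proves (\ref{Terms}). On the other hand, (\ref{Good}) gives
$\NPD(X_{-i:-1})\ge w_12^ie^{-(1-3\beta/5)hi}$. So the terms covered by
(\ref{Terms}) have total posterior weight at most $6e^{-\beta hi/5}$. The
remaining terms have forecasts $2\PPM^2_k(x^1|B_{-i:-1})$ with $k\in[k_-,k_+]$.

The proof of Proposition \ref{propKey} used the mixture only through
(\ref{Posterior}). The proposition therefore holds for $R=\NPD$, with $p$
replaced by the density $2p(x^1)$. The probability of $A(p,\eps)$ is lower
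semicontinuous in the law of $B$, since it is an increasing limit of expectations
of functions of finitely many $B_t$. The category argument of Theorem
\ref{thDiv}, applied to the law of $B$, now gives the claim.
\end{proof}

\section{Examples}
\label{secEx}

\begin{example}[towers]
Let $s_1=1$ and $s_{j+1}=2^{s_j}$. The set $\{s_j\}$ is tower-sparse, and so is
the set of integers in $\bigcup_j[s_j,Cs_j]$ for any constant $C>1$. Let $s(n)$
be the largest $s_j\le n$. Then $\bar R^{(s(n))}$ is defined for every $n\ge1$.
By Theorems \ref{thConv} and \ref{thNPD}, it is strongly consistent in total
variation for both PPM and dyadic NPD. This is a valid replacement for
\cite[Theorem 7]{Debowski} in these two cases. It solves Cover's problem with
sample sizes fixed in advance.
\end{example}

\begin{example}[iterated exponentials]
Let $s_j$ be $2^j$, $2^{2^j}$, or any fixed iterate of the exponential evaluated
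at $j$. The interval $[s_j,2^{s_j}]$ contains all $s_i$ with $j\le i\le2^j$, and
these have distinct scales. Hence the Ces\`aro mean PPM estimator diverges along
$(s_j)$ for a generic source. More generally, a set that works for all sources
has only $O(\log^*n)$ scales below $n$, where $\log^*$ is the iterated logarithm.
\end{example}

\section{Conclusion}
\label{secCon}

For PPM and dyadic NPD, we have determined all sets of sample sizes along which
the Ces\`aro mean estimator is strongly consistent for every source. Both
directions come from one comparison. From $n$ observations, the PPM mixture is
guaranteed to learn dependencies of range about $\log n$, while its forecast can
be influenced by dependencies of range about $n$. If the sample sizes cover each
range boundedly often, then the errors are summable. Otherwise refrains of a
single length can mislead the estimator many times.

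Several questions remain open. In our construction each scale is affected with
small probability, so we do not know whether logarithmic averages of the PPM
forecasts converge almost surely along all sample sizes. Theorem \ref{thNPD}
assumes uniformly dyadic partitions, and the criterion may change for other
filtrations. Finally, the proof of the prediction result
\cite[Theorem 8]{Debowski} relies on the statement refuted here. That result
concerns time averages of forward errors, and our examples neither confirm nor
refute it.

\begin{thebibliography}{99}
\bibitem{Algoet} P. Algoet, ``Universal schemes for prediction, gambling and
portfolio selection,'' \emph{Ann. Probab.}, vol. 20, pp. 901--941, 1992.
\bibitem{Bailey} D. H. Bailey, \emph{Sequential Schemes for Classifying and
Predicting Ergodic Processes}. Ph.D. thesis, Stanford University, 1976.
\bibitem{Barron} A. R. Barron, ``The strong ergodic theorem for densities:
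Generalized Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol. 13,
pp. 1292--1303, 1985.
\bibitem{CW} J. G. Cleary and I. H. Witten, ``Data compression using adaptive
coding and partial string matching,'' \emph{IEEE Trans. Comm.}, vol. 32,
pp. 396--402, 1984.
\bibitem{Cover} T. M. Cover, ``Open problems in information theory,'' in
\emph{1975 IEEE Joint Workshop on Information Theory}, pp. 35--36, 1975.
\bibitem{CS} I. Csisz\'ar and P. C. Shields, ``The consistency of the BIC Markov
order estimator,'' \emph{Ann. Statist.}, vol. 28, pp. 1601--1619, 2000.
\bibitem{Debowski} {\L}. D\k{e}bowski, ``Universal densities exist for every
finite reference measure,'' \emph{IEEE Trans. Inform. Theory}, vol. 69,
pp. 5277--5288, 2023. arXiv:2209.11981.
\bibitem{Corrections} {\L}. D\k{e}bowski, ``Corrections to `Universal densities
exist for every finite reference measure','' arXiv:2311.08951, 2023.
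\bibitem{JR} A. del Junco and J. Rosenblatt, ``Counterexamples in ergodic theory
and number theory,'' \emph{Math. Ann.}, vol. 245, pp. 185--197, 1979.
\bibitem{FR} A. Feutrill and M. Roughan, ``NPD entropy: A non-parametric
differential entropy rate estimator,'' arXiv:2105.11580, 2021.
\bibitem{Freedman} D. A. Freedman, ``On the asymptotic behavior of Bayes
estimates in the discrete case II,'' \emph{Ann. Math. Statist.}, vol. 36,
pp. 454--456, 1965.
\bibitem{GMY} L. Gy\"orfi, G. Morvai, and S. Yakowitz, ``Limits to consistent
on-line forecasting for ergodic time series,'' \emph{IEEE Trans. Inform.
Theory}, vol. 44, pp. 886--892, 1998.
\bibitem{GPM} L. Gy\"orfi, I. P\'ali, and E. C. van der Meulen, ``There is no
universal source code for infinite alphabet,'' \emph{IEEE Trans. Inform.
Theory}, vol. 40, pp. 267--271, 1994.
\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in
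\emph{Surveys in Combinatorics}, Cambridge University Press, pp. 148--188, 1989.
\bibitem{MYA} G. Morvai, S. Yakowitz, and P. Algoet, ``Weakly convergent
nonparametric forecasting of stationary time series,'' \emph{IEEE Trans. Inform.
Theory}, vol. 43, pp. 483--498, 1997.
\bibitem{MYG} G. Morvai, S. Yakowitz, and L. Gy\"orfi, ``Nonparametric inference
for ergodic, stationary time series,'' \emph{Ann. Statist.}, vol. 24,
pp. 370--379, 1996.
\bibitem{Ornstein} D. S. Ornstein, ``Guessing the next output of a stationary
process,'' \emph{Israel J. Math.}, vol. 30, pp. 292--296, 1978.
\bibitem{Ryabko84} B. Ryabko, ``Twice-universal coding,'' \emph{Probl. Inform.
Transm.}, vol. 20, no. 3, pp. 173--177, 1984.
\bibitem{Ryabko88} B. Ryabko, ``Prediction of random sequences and universal
coding,'' \emph{Probl. Inform. Transm.}, vol. 24, no. 2, pp. 87--96, 1988.
\bibitem{Ryabko09} B. Ryabko, ``Compression-based methods for nonparametric
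prediction and estimation of some characteristics of time series,'' \emph{IEEE
Trans. Inform. Theory}, vol. 55, pp. 4309--4315, 2009.
\bibitem{Shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample
Paths}. American Mathematical Society, 1996.
\bibitem{Walters} P. Walters, \emph{An Introduction to Ergodic Theory}.
Springer, 1982.
\end{thebibliography}

\end{document}
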